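# Minimax rates for the angular measure under a second-order condition, with known and unknown margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** Concentration bounds for the empirical angular measure contain a bias term, taken over framing sets, that is left unevaluated. We determine what can be achieved when the bias is controlled in the customary way, by assuming that the stable tail dependence function is approached at rate $t^{-\rho}$. That function can then be estimated at rate $n^{-\rho/(2\rho+1)}$ in any fixed dimension $d$. For the angular mass of a single set with a regular, oblique boundary, away from the faces of the orthant, the minimax rate under a bounded angular density is only $n^{-\rho/(2\rho+d)}$. The rank-based empirical angular measure attains this rate, but knowing the margins improves it by a power of $n$. We also find the minimax rates for angular densities of any Hölder smoothness $s$, up to constants except for a logarithm in one boundary case. Unknown margins change the exponent exactly when $s<\min\{1/2,(d-1)/(2\rho)\}$. For $s>0$, the empirical angular measure is polynomially suboptimal along every intermediate sequence of thresholds, whereas an estimator combining several thresholds attains the minimax exponent. For rectangles on a face of the max-norm sphere, the same results hold with $d$ replaced by $2$.

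## 1. Learning the angular measure from pre-asymptotic data

The angular measure $\Phi_p$ records the directions in which a $d$-dimensional random vector with standardized margins becomes large. It is a limit object, so any estimator is biased by the finite level of the observations. This paper asks how much accuracy is lost as a result.

**The empirical angular measure.** The standard estimator transforms the $n$ observations to ranks and counts the angles of the points whose norm exceeds $n/k$. Its bivariate limit theory is developed in [6, 8, 12]. In general dimension, Clémençon, Jalalzai, Lhaut, Sabourin and Segers [3] bound its error by a term of order $(\log k)/\sqrt k$ plus a bias over certain framing sets; see also the survey [4]. They control this bias under a condition on densities, and otherwise refer to higher-order regular variation [1, 9]. They close by asking for lower bounds and for guidance on the choice of $k$.

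**Second-order conditions.** The usual bias assumptions concern the stable tail dependence function $\ell$, and hence boxes parallel to the axes [1, 2, 7, 9]. If the bias on boxes at level $t$ is $O(t^{-\rho})$, then $\ell$ can be estimated from ranks at rate $n^{-\rho/(2\rho+1)}$ [11]. Drees and Huang [5] established the optimality of this rate in the bivariate case. Zhang et al. [17] give minimax bounds in Wasserstein distance for the angular measure of a linear factor model. We know of no minimax result for the angular mass of a set under a second-order condition on $\ell$.

**Minimax bounds.** We fix a set $A$ away from the faces of the orthant. It has an order $q$, which equals $d$ for a regular set with an oblique boundary and $2$ for a rectangle on a face of the max-norm sphere. Under the second-order condition, Theorems 3.1 and 3.2 give three conclusions.

1. For bounded angular densities, the minimax rate for $\Phi_p(A)$ is $n^{-\rho/(2\rho+q)}$. The empirical angular measure attains it with $k\asymp n^{2\rho/(2\rho+q)}$.
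2. In the same model with known margins, the exponent improves to $\rho/\max(2\rho+1,\rho+q)$. The gap between the two exponents closes when the smoothness of the density reaches $\min\{1/2,(q-1)/(2\rho)\}$.
3. Smoothness does not improve the worst-case rate of the empirical angular measure, although it improves the minimax rate.

The lower bounds pass to the supremum error over any class containing $A$. The upper bounds are for one set at a time.

**Related ideas.** The exponent $1/d$ in the passage from boxes to more general sets, and its sharpness, are classical in discrepancy theory [13, 16]. Our estimator telescopes over resolutions, as multilevel Monte Carlo does [10]. Its bias is handled by the integration by parts behind the Koksma–Hlawka inequality, which is applied to empirical copulas in [14]. The lower bounds use Le Cam's two-point method [15].

**Outline.** Section 2 fixes the notation. Section 3 states the results and gives examples, and Section 4 constructs the estimator with several thresholds. Section 5 concludes. All proofs are in the appendices.

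## 2. Tail dependence on the uniform scale

### 2.1. Exponent measure and angular measure

Let $X$ have law $P$ on $\mathbb R^d$, $d\ge2$, with continuous margins $F_1,\dots,F_d$. Put $U_i=1-F_i(X_i)$ and $V=1/U$, where operations on vectors are componentwise. We assume that $t\,\mathbb P[V/t\in\cdot\,]$ converges to an exponent measure $\mu$. Let $\Lambda$ be the image of $\mu$ under $x\mapsto1/x$, and define
$$\Lambda_t=t\,\mathbb P[tU\in\cdot\,],\qquad \ell_t(u)=t\,\mathbb P[\exists i: tU_i\le u_i],\qquad \ell=\lim_{t\to\infty}\ell_t .$$
The margins of $\Lambda_t$ are Lebesgue measure on $[0,t]$, and $\Lambda(r\,\cdot)=r\Lambda$ for $r>0$.

Fix $p\in[1,\infty]$. Let $\mathbb S_p=\{x\ge0:\|x\|_p=1\}$ and $\theta_p(x)=x/\|x\|_p$. The angular measure is $\Phi_p(A)=\mu(\mathcal C_A)$, where $\mathcal C_A=\{x:\|x\|_p\ge1,\ \theta_p(x)\in A\}$.

As in [3], we consider Borel sets $A\subseteq\mathbb S_p^\tau=\{\theta\in\mathbb S_p:\min\theta>\tau\}$ for a fixed $\tau\in(0,1)$. On the uniform scale, $A$ gives a cone and a shell,
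$$\Omega=\{u\in(0,\infty)^d:\theta_p(1/u)\in A\},\qquad B=\{u\in\Omega:1\le\|1/u\|_p<2\}.$$
Then $B\subseteq[1/2,1/\tau]^d$, and homogeneity gives
$$\Phi_p(A)=2\Lambda(B).\tag{1}$$

We write $b=1+1/\tau$ and $Q=[1/4,b]^d$. The set of points within sup-distance $w$ of the boundary $\partial B$ is denoted by $\partial_wB$. The mixed derivative $\partial_1\cdots\partial_d$ is denoted by $D$.

### 2.2. The rank-based estimator

Let $X_1,\dots,X_n$ be an independent sample from $P$. Let $R_{li}$ be the rank of $X_{li}$ within coordinate $i$, and put $\widehat U_{li}=1-R_{li}/(n+1)$. The empirical angular measure is
$$\widehat\Phi_{p,k}(A)=\frac1k\sum_{l=1}^n\mathbf 1\{1/\widehat U_l\in(n/k)\,\mathcal C_A\}.$$

## 3. Minimax bounds

### 3.1. From boxes to cones

We first describe the mechanism informally. Approximating $B$ to accuracy $w$ takes about $w^{1-q}$ boxes, each with bias $t^{-\rho}$. The total error $w+w^{1-q}t^{-\rho}$ is smallest at $w=t^{-\rho/q}$. Conversely, a ripple in the density, of unit height and width $w$ along $\partial B$, can change the mass of $B$ by $w$ while changing the mass of every box by only $w^q$. Such a ripple need not appear until level $t=w^{-q/\rho}$.

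About $k=n/t$ observations exceed that level. With known margins, they reveal the ripple as soon as $kw\gg1$. With unknown margins they still reveal it, but they determine its position on the standardized scale only to within $k^{-1/2}$. Deciding whether it lies on $\partial B$ therefore requires $kw^2\gg1$.

### 3.2. Minimax bounds for the angular measure

**Assumption 3.1 (The set).** The Borel set $A\subseteq\mathbb S_p^\tau$ is of one of two types.

(i) *Oblique set, of order $q=d$.* For $0<w<1$, the boundary of $A$ in $\mathbb S_p$ can be covered by $O(w^{2-d})$ balls of radius $w$. Moreover, on a conic neighbourhood of some $x^*\in(0,\infty)^d$ there is a $C^\infty$ function $\varphi$, homogeneous of degree zero, with $\varphi(x^*)=0$ and $\partial_i\varphi(x^*)\ne0$ for every $i$. On that neighbourhood, $\theta_p(x)\in A$ if $\varphi(x)<0$, and $\theta_p(x)\notin A$ if $\varphi(x)>0$.

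(ii) *Cell, of order $q=2$.* We have $p=\infty$ and $A=\{\theta:\theta_1=1,\ \alpha_i<\theta_i\le\beta_i\text{ for }i\ge2\}$, with $\tau\le\alpha_i<\beta_i\le1$.

**Assumption 3.2 (The model).** For $\rho>0$, $s\ge0$ and $M>0$, the model $\mathcal P=\mathcal P(\rho,s,M)$ consists of the laws of Section 2.1 such that:

(i) $\sup_{u\in[0,1]^d}|\ell_t(u)-\ell(u)|\le Mt^{-\rho}$ for all $t\ge1$;

(ii) on $Q$, the measure $\Lambda$ has a density $\lambda$ with $\|\lambda\|_{C^s(Q)}\le M$.

For $s=0$, the norm in (ii) is the supremum norm, and continuity is not required. For $s>0$, it is the Hölder norm involving derivatives up to order $\lceil s\rceil-1$. Condition (ii) expresses smoothness of the angular density on a compact part of the open simplex. Mass on the faces is allowed.

Let $\mathcal P^0$ consist of the laws in $\mathcal P$ with unit-Pareto margins. The minimax risks with unknown and known margins are
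$$\mathcal R_n=\inf_T\sup_{P\in\mathcal P}\mathbb E|T-\Phi_p(A)|,\qquad \mathcal R_n^0=\inf_T\sup_{P\in\mathcal P^0}\mathbb E|T-\Phi_p(A)|,$$
where $T$ ranges over all statistics of the sample. For $\sigma\in[0,1/2]$, put
$$r_n(\sigma)=\max\Big\{n^{-\frac{\rho}{2\rho+1}},\ n^{-\frac{\rho(s+1)}{q+s+2\rho(s+1-\sigma)}}\Big\}.$$
The first entry is the maximum if and only if $2\rho\sigma\ge q-1$.

Throughout, $M\ge M_0$ for a constant $M_0=M_0(d,\tau,\rho,s)$. The positive constants $c,C,n_0,k_0$ depend only on $d,p,\tau,A,\rho,s,M$.

**Theorem 3.1 (Minimax rates).** *Under Assumptions 3.1 and 3.2, for $n\ge n_0$,*
$$c\,r_n(s\wedge\tfrac12)\le\mathcal R_n\le C\,r_n(s\wedge\tfrac12),\qquad c\,r_n(\tfrac12)\le\mathcal R_n^0\le C\,r_n(\tfrac12),$$
*except that an upper bound $Cr_n(\sigma)$ is multiplied by $\log n$ when $2\rho\sigma=q-1$.*

**Theorem 3.2 (Risk of the empirical angular measure).** *Under Assumptions 3.1 and 3.2, for $k_0\le k\le n/k_0$,*
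$$c\Big(\frac1{\sqrt k}+\Big(\frac kn\Big)^{\rho/q}\Big)\le\sup_{P\in\mathcal P}\mathbb E\big|\widehat\Phi_{p,k}(A)-\Phi_p(A)\big|\le C\Big(\frac1{\sqrt k}+\Big(\frac kn\Big)^{\rho/q}\Big).$$

Theorem 3.1 is proved in Appendices B and C, and Theorem 3.2 in Appendix D.

**Remark 3.1 (Choice of $k$).** The bound in Theorem 3.2 is minimized by $k\asymp n^{2\rho/(2\rho+q)}$. This is polynomially smaller than the value $n^{2\rho/(2\rho+1)}$ suited to $\ell$. The resulting risk, $n^{-\rho/(2\rho+q)}$, is minimax for $s=0$. For every $s>0$ it exceeds the minimax risk by a power of $n$.

**Remark 3.2 (The bias over framing sets).** One might hope to replace the bias term of [3, Theorem 3.1] by a power of the bias on boxes. Under Assumption 3.2 with $s=0$, this would give an error of order $(k/n)^{\rho\gamma}+(\log k)/\sqrt k$. For $\gamma>1/q$, no estimator satisfies such a bound, because optimizing over $k$ would contradict Theorem 3.1. The proof gives the lower bound with probability at least $1/4$, so high-probability bounds of this form are excluded too.

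**Remark 3.3 (The price of unknown margins).** The exponents of $\mathcal R_n$ and $\mathcal R_n^0$ differ if and only if $s<\min\{1/2,(q-1)/(2\rho)\}$. In the example that separates them, only one margin is unknown. That margin is smooth and has an exact Pareto tail beyond a finite level.

### 3.3. Examples of subsets of the sphere

**Example 3.1 (A linear restriction).** Let $\tau<1/d$ and
$$A=\{\theta\in\mathbb S_p^\tau:(d-1)\theta_1\le\theta_2+\dots+\theta_d\}.$$
This set belongs to the class in [3, Example 3.1] and is oblique for every $p$. The covering condition holds because the cone over $A$ is convex. For the second condition, take $x^*=(1,\dots,1)$ and $\varphi(x)=(d-1)x_1/(x_2+\dots+x_d)-1$.

**Example 3.2 (The role of the norm).** For $p<\infty$ and $\tau<1/d$, the set $\{\theta\in\mathbb S_p^\tau:\theta_1\le d^{-1/p}\}$ is oblique. Its cone is a difference of two convex cones, and we can take $\varphi(x)=x_1/\|x\|_p-d^{-1/p}$ with the same $x^*$. Thus coordinate constraints can have order $d$ when $p<\infty$. In contrast, the max-norm grid in the simulations of [3] consists, up to boundaries and permutations of coordinates, of cells of order $2$.

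The table lists the exponent $\gamma$ in the rate $n^{-\gamma}$ for $d=5$ and $\rho=1$. The exponent for $\ell$ is $1/3$.

| Set and smoothness | Minimax, known margins | Minimax, unknown margins | $\widehat\Phi_{p,k}$, best $k$ |
|---|---|---|---|
| oblique, $s=0$ | $1/6$ | $1/7$ | $1/7$ |
| oblique, $s=1$ | $2/9$ | $2/9$ | $1/7$ |
| cell, $s=0$ | $1/3$, up to a logarithm | $1/4$ | $1/4$ |

## 4. An estimator with several thresholds

The fine details of $B$ have small variance and potentially large bias, so they should be estimated at higher thresholds than its bulk.

**Resolutions.** Let $K^0$ be a smooth even kernel supported in $[-1/2,1/2]^d$, with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$. Put $K=2K^0-K^0*K^0$ and $K_w=w^{-d}K(\cdot/w)$. For $j\ge4$, let
$$w_j=2^{-j},\qquad h_j=\mathbf 1_B*K_{w_j},\qquad f_4=h_4,\qquad f_j=h_j-h_{j-1}\quad(j>4).$$

**Thresholds.** Take $\sigma=1/2$ for known margins and $\sigma=s\wedge\frac12$ for unknown margins. Put $t_j=\big(n\,w_j^{2(1-q-\sigma)}\big)^{1/(2\rho+1)}$, so that
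$$e_j:=w_j^{1-q}t_j^{-\rho}=w_j^\sigma\sqrt{t_j/n}=n^{-\frac\rho{2\rho+1}}\,w_j^{\frac{2\rho\sigma+1-q}{2\rho+1}}.\tag{2}$$
The ratio $e_j/w_j^{s+1}$ increases geometrically with $j$. Let $J$ be the last index at which it is at most one. Then
$$w_J\asymp n^{-\rho/(q+s+2\rho(s+1-\sigma))}.\tag{3}$$

**Standardization.** Split the sample into blocks $0,1,\dots,d$ of size $m=\lfloor n/(d+1)\rfloor$. For $X_l$ in block $0$, let $N_{li}$ count the observations in block $i$ whose $i$th coordinate is at least $X_{li}$. With $N_l=(N_{l1},\dots,N_{ld})$, define
$$Z_j=\frac{t_j}m\sum_{l\in\text{block }0}\ \int_{[0,1]^d}f_j\Big(t_j\frac{N_l+\xi}{m+1}\Big)\,d\xi,\qquad \widetilde\Phi_p(A)=2\sum_{j=4}^JZ_j.\tag{4}$$
With known margins, replace $(N_l+\xi)/(m+1)$ by $U_l$. Using a separate block for each margin makes the $d$ marginal errors independent. The estimator $\widetilde\Phi_p(A)$ achieves the upper bounds in Theorem 3.1.

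## 5. Conclusion

Under a second-order condition on $\ell$ and a bounded angular density, no estimator improves on the rate of the empirical angular measure for the sets considered here. Improvement becomes possible when the margins are known or the density is smooth. The attainable exponent depends on how the boundary of the set lies relative to the axes.

Three questions remain open: the exact logarithmic factor when $2\rho\sigma=q-1$, sharp upper bounds that are uniform over infinite classes of sets, and adaptation to $\rho$ and $s$, both of which enter the estimator (4).

## Appendix A. Auxiliary results

Under Assumption 3.1, the boundary $\partial B$ can be covered by $O(w^{1-d})$ balls of radius $w$. Hence $\operatorname{leb}(\partial_wB)\le Cw$ for bounded $w$.

We also have $\Lambda_t([0,u])=b\,\Lambda_{t/b}([0,u/b])$. Assumption 3.2(i) and inclusion–exclusion therefore give
$$|\Lambda_t(R)-\Lambda(R)|\le Ct^{-\rho}\quad\text{for every box }R\subseteq[0,b]^d\text{ and }t\ge b.\tag{5}$$
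The faces of boxes are null for both measures.

**Lemma A.1.** *For $P\in\mathcal P$, $t\ge b$ and $0<w\le1$,*
$$|\Lambda_t(B)-\Lambda(B)|\le Ct^{-\rho/q},\qquad\Lambda_t(\partial_wB)\le C(w+t^{-\rho/q}).$$

*Proof.* For small $w$ we construct sets $B^\pm\subseteq Q$, each a disjoint union of at most $Cw^{1-q}$ boxes, such that
$$B^-\subseteq B\setminus\partial_wB,\qquad B\cup\partial_wB\subseteq B^+,\qquad\operatorname{leb}(B^+\setminus B^-)\le Cw.$$

For an oblique set, use the dyadic cubes whose side lies in $(w/2,w]$. Let $B^-$ be the union of those contained in $B\setminus\partial_wB$, and merge them into maximal dyadic cubes. The parent of a maximal cube of side $h$ meets $\partial_wB$, so the cube lies in $\partial_{4h}B$. There are thus at most $Ch^{1-d}$ maximal cubes of side $h$, and at most $Cw^{1-d}$ in total. To obtain $B^+$, add the remaining small cubes that meet $B\cup\partial_wB$. They all lie in $\partial_{3w}B$.

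For a cell,
$$B=\{u:1/2<u_1\le1,\ u_1/\beta_i\le u_i<u_1/\alpha_i\text{ for }i\ge2\}.\tag{6}$$
Cut the $u_1$-axis into intervals of length $w$, and take one inner and one outer box in each of the $O(1/w)$ relevant slabs. Their volumes differ by $O(w^2)$, except in $O(1)$ slabs at the two ends, where they differ by $O(w)$.

By (5) and the bound on $\lambda$, both $\Lambda_t(B^+)$ and $\Lambda_t(B^-)$ are within $C(w+w^{1-q}t^{-\rho})$ of $\Lambda(B)$. Apply this with $t^{-\rho/q}$, respectively $w\vee t^{-\rho/q}$, in place of $w$. If that number is not small, the claim follows from the marginal bound on $\Lambda_t$. ∎

**Lemma A.2.** *Let $\Gamma$ be the empirical distribution function of $m$ independent uniform variables. Suppose that $t\ge b$ and $\eta=\sqrt{t/m}\le C$. Then*
$$\delta=\sup_{0\le z\le b,\ 0\le\xi\le1}\Big|t\,\frac{m\Gamma(z/t)+\xi}{m+1}-z\Big|$$
*satisfies $\mathbb P[\delta>x\eta]\le Ce^{-cx}$ for all $x>0$.*

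*Proof.* Theorem A.1 of [3], applied to the intervals $[0,y]$ with $y\le b/t$, states that with probability at least $1-e^{-x}$,
$$\sup_{y\le b/t}|\Gamma(y)-y|\le\sqrt{\frac b{tm}}\,(60+2\sqrt x)+\frac{2x}{3m}.$$
Multiply by $t$. Replacing $\Gamma$ by $(m\Gamma+\xi)/(m+1)$ adds at most $\eta^2$. ∎

## Appendix B. Proof of the upper bounds in Theorem 3.1

**Truncation.** By the definition of $K$ and the symmetry of $K^0$, with $w=w_J$,
$$\Lambda(B)-\int h_J\lambda=\int(\mathbf 1_B-K^0_w*\mathbf 1_B)(\lambda-K^0_w*\lambda).$$
The first factor is bounded and supported in $\partial_wB$. The second is $O(w^s)$ there. Thus
$$\Big|\Lambda(B)-\int h_J\lambda\Big|\le Cw_J^{s+1}.\tag{7}$$

We will show that
$$\mathbb E\Big|Z_j-\int f_j\lambda\Big|\le Ce_j,\qquad4\le j\le J.\tag{8}$$
This suffices. The $e_j$ form a geometric sequence, so their sum is $O(e_4+e_J)$ when $2\rho\sigma\ne q-1$ and $O(e_4\log n)$ otherwise. Since $e_J\le w_J^{s+1}$, the upper bounds follow from (1)–(3) and (7).

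**Properties of one level.** Fix $j$ and drop it from the notation. Put $\eta=\sqrt{t/m}$. The function $f$ is supported in $[3/8,1/\tau+1/8]^d$ and satisfies
$$|f|\le C,\qquad|\nabla f|\le C/w,\qquad\|Df\|_{L^1}\le Cw^{1-q}.\tag{9}$$
For $q=d$, the last bound holds because $Dh_j$ is $O(w^{-d})$ and is supported in $\partial_wB$. For a cell, (6) shows that the distribution $\partial_2\cdots\partial_d\mathbf 1_B$ is a finite signed measure. Hence $\|Dh_j\|_{L^1}\le C\|\partial_1K_w\|_{L^1}\le C/w$.

Since $e\le w$, (2) gives $t^{-\rho/q}\le w$. For $0\le y\le1/8$, let $S_y\subseteq Q$ be the closed $y$-neighbourhood of the support of $f$. Then
$$\operatorname{leb}(S_y)+\Lambda_t(S_y)\le C(w+y).\tag{10}$$
For $j>4$, this follows from Lemma A.1, because $S_y\subseteq\partial_{2w+y}B$. For $j=4$ it holds because $w$ is a constant.

We now treat unknown margins. Since $\sigma\le s$, (2) gives $\eta\le Cw^{s+1-\sigma}\le Cw$. Let $\Gamma_i$ be the empirical distribution function of the $i$th coordinates of $U$ in block $i$, and define
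$$T^\xi(u)=\Big(t\,\frac{m\Gamma_i(u_i/t)+\xi_i}{m+1}\Big)_{i\le d},\qquad\bar f(u)=\int_{[0,1]^d}f(T^\xi(u))\,d\xi.$$
Almost surely, $Z=(t/m)\sum_l\bar f(tU_l)$. Let $\delta$ be the maximum over the $d$ blocks of the quantity in Lemma A.2. Then $\mathbb E\delta^2\le C\eta^2$.

As $t_j$ increases with $j$, we have $\eta\le Cw_J\le Cn^{-c}$. The event $\{\delta>1/8\}$ therefore has probability smaller than any power of $n$. Its contribution to (8) is negligible, since $|Z|\le Cn$.

In Steps 1–3 we work on $\{\delta\le1/8\}$. On this event, monotonicity shows that $f(T^\xi(u))\ne0$ implies $u\in S_\delta$. Moreover, $\|T^\xi(u)-u\|_\infty\le\delta$ on $Q$.

*Step 1: Sampling error.* Given blocks $1,\dots,d$, the mean of $Z$ is $\int\bar f\,d\Lambda_t$. By (10), its variance is at most $C\eta^2(w+\delta)$. The contribution to (8) is at most $C\eta\sqrt w$.

*Step 2: Bias.* We have $f(v)=(-1)^d\int\mathbf 1\{v\le z\}Df(z)\,dz$. For $z$ in the support of $f$, the set $\{u:T^\xi(u)\le z\}$ is a box in $[0,b]^d$. Hence (5) and (9) give
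$$\Big|\int\bar f\,d(\Lambda_t-\Lambda)\Big|\le Cw^{1-q}t^{-\rho}.$$

*Step 3: Displacement of the density.* Since $\sigma\le s$, there is a bounded function $\tilde\lambda$ on $Q$ with $|\lambda-\tilde\lambda|\le Cw^\sigma$ and Lipschitz constant $Cw^{\sigma-1}$. For $\sigma=0$, take $\tilde\lambda=0$. Otherwise, mollify a Hölder extension of $\lambda$ at scale $w$.

Put $F=f\tilde\lambda$, extended by zero, and
$$I=\int_{[0,1]^d}\int_{[0,t]^d}F(T^\xi(u))\,du\,d\xi.$$
By (9) and (10),
$$\Big|\int(\bar f-f)(\lambda-\tilde\lambda)\Big|+\Big|\int\bar f\tilde\lambda-I\Big|\le Cw^{\sigma-1}\delta(w+\delta).$$
The right-hand side has expectation at most $Cw^\sigma\eta$, because $\eta\le Cw$. Up to this error, $\int(\bar f-f)\lambda$ equals $I-\int F$.

*Step 4: Distortion of Lebesgue measure.* We bound $I-\int F$ without restricting $\delta$. Divide $[0,t]$ into $m+1$ intervals of length $h=t/(m+1)\le\eta^2$. On the $r$th interval, let $\pi_i$ equal $m+1$ times the $r$th uniform spacing of block $i$. Then
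$$I=\int F(z)\prod_{i=1}^d\pi_i(z_i)\,dz.$$

The functions $\pi_i$ are independent and have mean one. The $m+1$ values of each have covariances $\big((m+1)\mathbf 1\{r=r'\}-1\big)/(m+2)$, a matrix bounded above by the identity. For $g$ supported in $[0,b]$, it follows that
$$\mathbb E\Big(\int g\,(\pi_i-1)\Big)^2\le h\int g^2,\qquad\mathbb E\Big(\int g\,\pi_i\Big)^2\le(b+h)\int g^2.$$
Write $\prod_i\pi_i-1=\sum_i(\pi_i-1)\prod_{i'<i}\pi_{i'}$ and apply these inequalities one coordinate at a time. This gives
$$\mathbb E\Big(I-\int F\Big)^2\le Ch\int F^2\le C\eta^2w.$$

As $\sigma\le1/2$, the four steps bound the left-hand side of (8) by $C(w^{1-q}t^{-\rho}+w^\sigma\eta)\le Ce$.

With known margins, $T^\xi$ is the identity and $\delta=0$. Only Steps 1 and 2 are needed, and they give (8) with $\sigma=1/2$. ∎

## Appendix C. Proof of the lower bounds in Theorem 3.1

Write $\mathsf H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. If $n\mathsf H^2(P,P')\le1/4$, the laws of the two samples are within total variation distance $1/2$. Under one of them, any estimator then errs by at least half the difference of the two targets, with probability at least $1/4$ [15, Chapter 2].

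We specify laws through the density of $U$. Unless stated otherwise, $X=1/U$.

**A reference law.** Choose a permutation-symmetric function $\lambda_0\ge0$ on $(0,\infty)^d$, homogeneous of degree $1-d$, with $\sqrt{\lambda_0}$ smooth. We require it to be positive where $\min u\ge(\tau/2)\max u$ and zero where $\min u\le(\tau/4)\max u$. Its one-dimensional margins all equal the same constant, which we normalize to one.

The margins of $\lambda_0\mathbf 1_{[0,1/2]^d}$ have the form $1-g$ on $[0,1]$, where $g\ge0$ vanishes on $[0,\tau/8]$. Hence
$$p_0(u)=\lambda_0(u)\mathbf 1_{[0,1/2]^d}(u)+\Big(\int_0^1g\Big)^{1-d}\prod_{i=1}^dg(u_i)$$
is a copula density, and it equals $\lambda_0$ where $\min u<\tau/8$. For this law, $\lambda=\lambda_0$, and $\ell_t=\ell$ on $[0,1]^d$ when $t\ge8/\tau$. We choose $M_0$ so that it belongs to $\mathcal P(\rho,s,M_0-1)$.

**Lemma C.1 (Ripples).** *There are $w_0>0$ and $L\in\mathbb R$ such that, for $w\le w_0$, there is a smooth function $G_w$ on $(0,\infty)^d$, homogeneous of degree one, with the following properties. Put $G_w^*(u)=G_w((1+Lw)u_1,u_2,\dots,u_d)$, and let $G$ denote either $G_w$ or $G_w^*$.*

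(i) *$G$ is supported in a cone $\Sigma\subseteq\{\min u\ge(\tau/2)\max u\}$ with $\int_{\Sigma\cap\{u_1\le1\}}\lambda_0\le Cw$.*

(ii) *On $\{\max u=1\}$, we have $|G|\le Cw^q$ and $|\partial^\nu(\prod_{i\in I}\partial_i)G|\le C_\nu w^{-|\nu|}$ for every $I\subseteq\{1,\dots,d\}$ and every multi-index $\nu$.*

(iii) *$\int_BDG_w\ge cw$, whereas the support of $G_w^*$ does not meet $\Omega$.*

*Proof.* Fix $\Psi\in C_c^\infty(-1,1)$ with $\Psi^{(q-1)}(0)=1$.

For an oblique set, regard $\varphi$ as a function of $u=1/x$. Its partial derivatives remain non-zero. Let $\gamma\ge0$ be smooth, homogeneous of degree one, positive at $1/x^*$, and supported in a narrow cone around that point. Set
$$G_w=w^d\,\Psi(\varphi/w)\,\gamma.$$
The support lies in $\{|\varphi|<w\}$ and each derivative costs at most a factor $C/w$. This gives (i) and (ii). On $Q$,
$$DG_w=\Psi^{(d)}(\varphi/w)\,\gamma\prod_i\partial_i\varphi+O(w)\mathbf 1_\Sigma.$$
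The coarea formula gives
$$\frac1w\int_BDG_w=\int_{-1}^0\Psi^{(d)}(y)\,\omega(wy)\,dy+O(w),$$
where $\omega(z)$ is the surface integral of $\gamma\prod_i\partial_i\varphi/|\nabla\varphi|$ over $\{\varphi=z,\ 1\le\|1/u\|_p<2\}$. The level sets of $\varphi$ are cones, so they meet the two radial boundaries in null sets. Thus $\omega$ is continuous. Its integrand has constant sign, so the expression above tends to $\omega(0)\neq0$. Change the sign of $G_w$ if necessary.

For a cell, put $\varphi_i=\alpha_i-u_1/u_i$ and $\varphi=\varphi_2$. Let $\Psi_0$ be smooth, with $\Psi_0(0)=1$ and sufficiently small support, and set
$$G_w=-w^2\,\Psi(\varphi/w)\,u_1\prod_{i\ge3}\Psi_0(\varphi_i).$$
Since $\varphi$ depends only on $u_1$ and $u_2$, (i) and (ii) hold. On $Q$,
$$DG_w=-\Psi''(\varphi/w)\,(u_1\partial_1\varphi)\,\partial_2\varphi\prod_{i\ge3}\partial_i[\Psi_0(\varphi_i)]+O(w)\mathbf 1_\Sigma.$$
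On the support, $\Omega=\{\varphi_i<0\text{ for all }i\ge2\}$ and $u_1\partial_1\varphi=-\alpha_2+O(w)$. Integrating over $u_3,\dots,u_d$, then over $u_2$, and then over $u_1\in(1/2,1]$ gives $\int_BDG_w=\alpha_2w/2+O(w^2)$.

In both cases, $u_1\partial_1\varphi$ has constant sign and is bounded away from zero near the support. Choose $L$ of the opposite sign, with $|L|$ large. Then $\varphi>0$ on the support of $G_w^*$ for small $w$, which proves the last assertion. Properties (i) and (ii) are preserved by this rescaling of $u_1$. ∎

Fix a smooth function $\chi:[0,\infty)\to[0,1]$ that equals one on $[0,1]$ and zero on $[2,\infty)$.

**Lemma C.2 (A ripple beyond level $t$).** *There are $c_0,t_0>0$ with the following property. Let $G$ be as in Lemma C.1, let $t\ge t_0$ and $0<a\le c_0$, and put $H(u)=aG(u)\chi(tu_1)$. Then*
$$|DH|\le Ca\lambda_0\mathbf 1\{u\in\Sigma,\ u_1\le2/t\}\le p_0/4.\tag{11}$$
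*The function $p_0+DH$ is a copula density with $\lambda=\lambda_0+aDG$, and $\mathsf H^2(p_0+DH,p_0)\le Ca^2w/t$. It satisfies Assumption 3.2 if*
$$a\le c_0w^s\quad\text{and}\quad aw^q\le c_0t^{-\rho}.\tag{12}$$

*Proof.* We have $DH=a\chi(tu_1)DG+at\chi'(tu_1)\,\partial_2\cdots\partial_dG$. Homogeneity and Lemma C.1(ii) give (11). The Hellinger bound follows from $\mathsf H^2\le\int(DH)^2/p_0$ and Lemma C.1(i).

The function $H$ is supported in an interior cone and tends to zero at the origin. Hence $\int_{[0,u]}DH=H(u)$. For $t\ge t_0$, this vanishes whenever some $u_i=1$. The perturbation therefore preserves the total mass and all margins of dimension less than $d$.

By inclusion–exclusion, it changes $\ell_r(u)$ by $(-1)^{d+1}aG(u)\chi(tu_1/r)$. On $[0,1]^d$, this equals its limit when $r\ge t$, and differs from its limit by at most $Caw^q$ when $r<t$. Under (12), the difference is at most $r^{-\rho}$. Finally, Lemma C.1(ii) and interpolation give $\|aDG\|_{C^s(Q)}\le Caw^{-s}\le1$. ∎

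**Known margins.** Compare $p_0$ with $p_0+DH$, taking $G=G_w$. By (1) and Lemma C.1(iii), the two values of $\Phi_p(A)$ differ by at least $caw$. With a sufficiently small constant $\kappa$, both of the following choices satisfy (12) and $n\mathsf H^2\le1/4$:

- $w=w_0$, $\ t=n^{1/(2\rho+1)}$, $\ a=\kappa t^{-\rho}$;
- $w=n^{-\rho/(q+s+\rho(2s+1))}$, $\ t=w^{-(q+s)/\rho}$, $\ a=\kappa w^s$.

They yield the two entries of $r_n(1/2)$. Thus $\mathcal R_n\ge\mathcal R_n^0\ge c\,r_n(1/2)$.

**Unknown margins.** It remains to prove $\mathcal R_n\ge cn^{-\rho(s+1)/(q+s+2\rho)}$. Take
$$w=\kappa n^{-\rho/(q+s+2\rho)},\qquad t=w^{-(q+s)/\rho},\qquad a=\kappa w^s.$$
Put $H(u)=aG_w(u)\chi(tu_1)$ and $H^*(u)=H((1+Lw)u_1,u_2,\dots,u_d)$. Lemma C.2 applies to both, with level $(1+Lw)t$ for $H^*$. Define
$$\psi(z)=z\,\{1+Lw\chi(tz/3)\}.$$
For large $n$, this is a smooth increasing bijection of $[0,1]$ with $|\psi'-1|\le Cw$. It is linear on $[0,3/t]$ and is the identity on $[6/t,1]$. We compare two laws.

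- Under $P$, the vector $U$ has density $p_0+DH$, and $X=1/U$.
- Under $P^*$, the vector $U$ has density $p_0+DH^*$, and $X=1/(\psi(U_1),U_2,\dots,U_d)$.

Both belong to $\mathcal P$. By Lemma C.1(iii), their values of $\Phi_p(A)$ differ by $2a\int_BDG_w\ge cw^{s+1}$.

Apply the bijection $x\mapsto(\psi^{-1}(1/x_1),1/x_2,\dots,1/x_d)$ to both laws, which preserves their Hellinger distance. The law $P^*$ becomes $p_0+DH^*$. Since $\psi$ is linear on the support of the ripple, $P$ becomes
$$\tilde p_0+DH^*,\qquad\text{where}\quad\tilde p_0(u)=\psi'(u_1)\,p_0(\psi(u_1),u_2,\dots,u_d).$$
The two ripples now coincide exactly.

By (11) for $H$ and $H^*$, we have $|DH^*|\le\min(p_0,\tilde p_0)/4$. It follows that
$$\mathsf H^2(P,P^*)=\int\frac{(\tilde p_0-p_0)^2}{\big(\sqrt{\tilde p_0+DH^*}+\sqrt{p_0+DH^*}\big)^2}\le2\int\big(\sqrt{\tilde p_0}-\sqrt{p_0}\big)^2.$$
The smoothness and homogeneity of $\sqrt{\lambda_0}$ give
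$$\big|\sqrt{\tilde p_0}-\sqrt{p_0}\big|\le Cw\,u_1^{(1-d)/2}\,\mathbf 1\{u_1\le6/t,\ \max u\le Cu_1\}.$$
Thus $n\mathsf H^2(P,P^*)\le Cnw^2/t=C\kappa^{(q+s+2\rho)/\rho}$, which is at most $1/4$ for small $\kappa$. ∎

## Appendix D. Proof of Theorem 3.2

Put $t=n/k$ and $\Phi_{p,t}(A)=t\,\mathbb P[V\in t\mathcal C_A]$. The next lemma applies the framing argument of [3, 6] to one shell at a time.

**Lemma D.1.** *Suppose that $\Lambda_r(\partial_wB)\le C(w+\varepsilon)$ for all $r\ge t$ and $w\le1$. Then*
$$\mathbb E|\widehat\Phi_{p,k}(A)-\Phi_{p,t}(A)|\le C(k^{-1/2}+\varepsilon).$$

*Proof.* Let $\widehat\Lambda_r$ and $\widetilde\Lambda_r$ place mass $r/n$ at each $r\widehat U_l$ and each $rU_l$, respectively. Decomposing the cone into shells gives
$$\widehat\Phi_{p,k}(A)=\sum_{j\ge0}2^{-j}\widehat\Lambda_{2^jt}(B),\qquad\Phi_{p,t}(A)=\sum_{j\ge0}2^{-j}\Lambda_{2^jt}(B).\tag{13}$$
It suffices to prove $\mathbb E|\widehat\Lambda_r(B)-\Lambda_r(B)|\le C(\eta+\varepsilon)$ with $\eta=\sqrt{r/n}$. Both measures give $B$ mass at most $2/\tau$, so we may assume $\eta\le1/8$.

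Let $\delta$ be the maximum over the coordinates of the quantity in Lemma A.2, with $m=n$ and level $r$. The event $\{\delta>1/8\}$ contributes at most $C\eta$. On its complement,
$$|\widehat\Lambda_r(B)-\widetilde\Lambda_r(B)|\le\widetilde\Lambda_r(\partial_\delta B).$$

For $\eta\le w\le1$, the scaled binomial variable $\widetilde\Lambda_r(\partial_wB)$ has $L^2$-norm at most $C(w+\varepsilon)$. Split according to the dyadic size of $\delta/\eta$, and use the Cauchy–Schwarz inequality and Lemma A.2. The expected contribution is at most
$$C\sum_{i\ge0}(2^i\eta+\varepsilon)e^{-c2^i}\le C(\eta+\varepsilon).$$
Finally, $\mathbb E|\widetilde\Lambda_r(B)-\Lambda_r(B)|\le C\eta$. ∎

**Upper bound.** By Lemma A.1, Lemma D.1 applies with $\varepsilon=t^{-\rho/q}$. Lemma A.1, (1) and (13) also give $|\Phi_{p,t}(A)-\Phi_p(A)|\le Ct^{-\rho/q}$.

**Lower bound: stochastic error.** Compare $p_0$ with the density in Lemma C.2 for $G=G_{w_0}$, level $t_0$ and $a=\kappa/\sqrt k$. Both laws lie in $\mathcal P$ for small $\kappa$, and their targets differ by at least $ca$.

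Censor every observation with $\min U>y$, where $y=4k/(\tau n)$. By (11), the censored laws satisfy $n\mathsf H^2\le Cna^2y\le1/4$ for small $\kappa$.

A point counted by $\widehat\Phi_{p,k}(A)$ is among the $2k/\tau$ largest in every coordinate. For $k\ge k_0$, with probability at least $7/8$, each coordinate of $U$ has at least $2k/\tau$ sample values below $y$. On that event, $\widehat\Phi_{p,k}(A)$ agrees with a statistic of the censored sample. Under one of the two laws, its error is therefore at least $c/\sqrt k$ with probability at least $1/8$.

**Lower bound: bias.** Let $w=t^{-\rho/q}$. For a large constant $R$ and then a small constant $a$, put
$$H(u)=aG_w(u)\{\chi(tu_1/b)-\chi(Rtu_1)\}.$$
This is the difference of two perturbations from Lemma C.2. Hence $p_0+DH$ is a copula density bounded by $2p_0$, with $\lambda=\lambda_0$. The change in $\ell_r$ is at most $Caw^q$ and vanishes for $r\ge Rt$. The law thus belongs to $\mathcal P$.

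The set $E=\{u\in\Omega:\|1/u\|_p\ge1\}$ lies in $\{u_1<b\}$. After rescaling, Lemma C.1 and the first bound in (11) give
$$\Phi_{p,t}(A)-\Phi_p(A)=2a\int_BDG_w-a\int_ED\big[G_w(u)\chi(Ru_1)\big]\,du\ge aw\,(c-C/R).$$
For $R$ large, this is at least $c'w$ with $c'>0$.

Since the density is bounded by $2p_0$, Lemma D.1 applies with $\varepsilon=0$. The risk at this law is therefore at least $c'w-C/\sqrt k$. Together with the lower bound $c/\sqrt k$ on the worst-case risk, this proves the theorem. ∎
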